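\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{myexample}{Example}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\diamond$}\medskip}

\begin{document}

\title{Policy Control under Manipulation:\\ The Egalitarian Price Is Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sequential allocation, a chair who knows the agents' additive utilities can choose a policy that maximizes welfare, provided that the agents pick sincerely. We ask what the chair can achieve when they pick strategically. Suppose there are $m$ items and no agent gives two items the same positive utility. We show that, for any target allocation, some policy gives every agent at least a $1/(2+4\ln m)$ fraction of her target utility in every equilibrium. The policy is a serial dictatorship with quotas and can be computed from the target in polynomial time. Up to a constant factor, no policy does better. There are instances in which every policy loses a factor $\Omega(\log m)$ in egalitarian welfare when a single known agent manipulates, and also in some pure Nash equilibrium of the one-shot game. If agents may have capacities, the same loss can occur in every subgame perfect equilibrium.
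\end{abstract}

\section{Introduction}

Courses, players and heirlooms are often divided by taking turns. In {\em sequential allocation}, a policy lists the agent who moves at each turn, and that agent picks one of the remaining items. The procedure is easy to explain and to audit, and it leaves the chair just one decision, the choice of policy.

Aziz, Kalinowski, Walsh and Xia \cite{akwx} proposed that a benevolent chair who knows the utilities should use this decision to improve social welfare. Their starting point, based on a result of Brams and King \cite{bk}, is that every Pareto efficient allocation is produced by some policy. A good policy may be hard to compute, but it always exists. This conclusion supposes that agents pick sincerely, and they left strategic agents for future work. The assumption is a strong one here. An optimal policy may interleave the agents' turns very finely, and a single insincere pick can then leave an agent with nothing that she values. Does a good policy still exist? Can it protect {\em every} agent? Does it help to know who will manipulate?

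We answer these questions for additive utilities without ties between positive values. Our first main result is that strategic behaviour costs each agent at most a logarithmic factor. Given any allocation, we construct a policy in which the turns of each agent are consecutive and each agent obtains at least a $1/(2+4\ln m)$ fraction of her utility in that allocation, where $m$ is the number of items (Theorem~\ref{upper}). Sincere picking is a dominant strategy in such a policy. The guarantee applies to the whole Pareto frontier, and so to egalitarian, utilitarian and Nash welfare alike. It rests on a version of Hall's theorem for agents who choose their own items.

Our second main result is that this factor is tight, up to a constant, for egalitarian welfare. The lower bound holds for {\em all} policies, including those designed around the manipulation that the chair foresees. It needs only one manipulator, whose identity is known, among many sincere agents (Theorem~\ref{lower}). It extends to the worst pure Nash equilibrium when agents submit rankings (Theorem~\ref{nash}). It also extends to the best subgame perfect equilibrium when some agents may receive only one item (Theorem~\ref{spe}). For subgame perfect equilibria without such capacities we prove only the upper bound.

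Two earlier lines of work are close to ours. Bouveret and Lang \cite{bl14} bound the welfare lost to manipulation under a {\em given} policy. Here the chair may adapt the policy to the instance, and we measure the loss that remains. Bouveret, Gilbert, Lang and M\'erou\'e \cite{bglm} compute policies with consecutive turns that are optimal in expectation when the rankings are random. We deal with arbitrary known utilities and compare with unrestricted allocations. As in \cite{akwx}, the chair's knowledge is taken as given. Agents are strategic about what they pick, and we make no claim about eliciting their utilities truthfully.

\section{Welfare and incentives}

There are $n$ agents and $m$ items. Agent $i$ has a non-negative additive utility function $u_i$. Throughout, {\em no agent gives the same positive utility to two items}. Each agent has a strict ranking that agrees with her utilities and orders her items of zero utility in a fixed way. An allocation $A$ gives disjoint bundles $A_i$ to the agents. Its egalitarian welfare is $\min_i u_i(A_i)$ and its utilitarian welfare is $\sum_i u_i(A_i)$.

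A {\em policy} is a sequence of at most $m$ turns, each belonging to one agent. It is {\em complete} if it has $m$ turns. An agent is {\em sincere} if she always picks the remaining item that she ranks highest. A policy is a {\em serial dictatorship} (with quotas) if the turns of each agent are consecutive.

\begin{myexample}
Agent 1 gives utilities $3,2,1$ to the items $a,b,c$. Agent 2 gives them utilities $0,4,0$ and has the ranking $bca$. With the policy $121$, sincere picking gives both agents utility 4. However, agent 1 gains by taking $b$ first and $a$ last. The egalitarian welfare then drops to zero.
\end{myexample}

We consider three standard models of strategic behaviour.
\begin{description}
\item[One manipulator.] One agent, known to the chair, picks so as to maximize her utility, and the others are sincere \cite{bl14}.
\item[Pure Nash equilibrium.] Agents simultaneously submit rankings, which are used to make their picks. No agent can gain by changing her ranking \cite{agw}.
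\item[Subgame perfect equilibrium.] Agents observe all earlier picks and play optimally after every history \cite{knwx}.
\end{description}
In each model, a policy {\em guarantees} the smallest welfare among its outcomes. The {\em egalitarian price} of the model is the worst ratio between the maximum egalitarian welfare of an allocation and the best guarantee of a policy, over instances with at most $m$ items in which this maximum is positive. We also consider the price of restricting the chair to {\em non-manipulable} policies. These are the policies under which sincere picking is an equilibrium for the given utilities, and we evaluate them by their sincere outcome.

Some assumption on ties is needed. Take three agents and three items, and let each agent give utility 1 to the items of a different pair. If each agent has one turn, the first two can take both items valued by the third. No policy then guarantees positive egalitarian welfare in equilibrium.

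\section{Ordering the agents}

We begin with an ordinal problem. Each agent $i$ has a positive integer {\em quota} $k_i$ and a set $L_i$ of {\em acceptable} items, which is an initial segment of her ranking. For a set $S$ of agents, let $k(S)=\sum_{i\in S}k_i$ and $L(S)=\bigcup_{i\in S}L_i$.

In a {\em visit}, agent $i$ takes her $k_i$ best remaining acceptable items. If fewer than $k_i$ remain, she takes them all and the visit {\em fails}. A successful visit is thus the same as $k_i$ sincere picks. An order of the agents is {\em good} if, when each makes one visit in this order, no visit fails.

\begin{remark}\label{mono}
Consider a sequence of visits. A visit that fails still fails if we insert other visits or remove items at the start. A visit that succeeds still succeeds if we delete other visits or add items at the start.
\end{remark}
\myproof
Let $R\subseteq R'$ be sets of remaining items. If an item of $R$ is among an agent's $k_i$ best acceptable items in $R'$, it is also among her $k_i$ best acceptable items in $R$. Her visit therefore preserves the inclusion. The claims follow by induction along the sequence.
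\myqed

By Hall's theorem, the chair could {\em assign} $k_i$ acceptable items to each agent whenever $|L(S)|\ge k(S)$ for all $S$. This condition does not give a good order.

\begin{myexample}
Let all $n$ agents have quota $k$. They rank a common pool of $(n-1)k$ items first, and each also accepts $k-1$ private items. Then $|L(S)|\ge(2-\frac1n-\frac1k)\,k(S)$ for all $S$, yet the last agent in any order fails.
\end{myexample}

The next theorem shows that a constant factor of slack is enough, however different the quotas are.

\begin{mytheorem}\label{four}
If $|L(S)|\ge 4k(S)$ for every set $S$ of agents, then a good order exists and can be found in polynomial time.
\end{mytheorem}
\myproof
We temporarily allow agents several visits. We maintain lists of agents $S_0,S_1,\ldots$, and run the visits list by list, starting with the non-empty list of highest index and ending with $S_0$. Initially $S_0$ contains all agents in any order and the other lists are empty. We keep two invariants for every $h\ge0$:
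\begin{enumerate}
\item[(i)] each agent in $S_{h+1}$ is also in $S_h$, and her visit in $S_h$ fails;
\item[(ii)] $k(S_{h+1})\le k(S_h)/2$.
\end{enumerate}

Suppose that the first visit of some agent $i$ fails, and that this visit is in $S_h$. We then append $i$ to $S_{h+1}$, keeping all her old visits. By Remark~\ref{mono}, this preserves (i).

To check (ii), let $S'=S_{h+1}\cup\{i\}$ and look at the run before the change. Every agent of $S'$ has a failed visit in $S_h$. Hence all of $L(S')$ has been taken by the end of $S_h$, and
\[
4k(S')\le |L(S')|\le\sum_{j\ge h}k(S_j)\le 2k(S_h).
\]
So $k(S')\le k(S_h)/2$. The other inequalities in (ii) remain true, since only $S_{h+1}$ grows.

As $k(S_0)\le m$, invariant (ii) shows that $S_h$ is empty for $h>\log_2m$. After at most $n\log_2 m$ steps, the first visit of every agent therefore succeeds. We delete all other visits. By Remark~\ref{mono}, the resulting order is good.
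\myqed

Theorem~\ref{four} is not yet sufficient for our purpose. An agent whose target bundle is a single item has no slack to give up. Fortunately, agents with quota 1 need none. Let $b_i=1$ if $k_i=1$ and $b_i=4k_i$ otherwise, and write $b(S)=\sum_{i\in S}b_i$.

\begin{mytheorem}\label{hall}
If $|L(S)|\ge b(S)$ for every set $S$ of agents, then a good order exists and can be found in polynomial time.
\end{mytheorem}
\myproof
We use induction on the number of agents, following the proof of Hall's theorem by Halmos and Vaughan \cite{hv}. With no agents there is nothing to prove.

Suppose first that $|L(S)|=b(S)$ for a non-empty proper subset $S$ of the agents. By induction, $S$ has a good order, and its visits take only items of $L(S)$. Every set $S'$ disjoint from $S$ satisfies
\[
|L(S')\setminus L(S)|=|L(S\cup S')|-|L(S)|\ge b(S').
\]
By induction again, the agents outside $S$ have an order that is good even when all of $L(S)$ is removed. By Remark~\ref{mono}, the first order followed by the second is good.

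Otherwise $|L(S)|\ge b(S)+1$ for every non-empty proper subset $S$. If some agent has quota 1, we put her first. Her visit succeeds and removes one item, so the hypothesis still holds for the other agents and we apply induction. If no agent has quota 1, we apply Theorem~\ref{four}.

The recursion makes $O(n)$ calls. To detect the first case, we take each pair of distinct agents $i,j$ and minimize $|L(S)|-b(S)$ over the sets that contain $i$ but not $j$. This is a minimum cut problem.
\myqed

\section{Serial dictatorships}

We now return to utilities. A standard harmonic sum argument reduces each target bundle to one threshold and one quota, and Theorem~\ref{hall} supplies the order.

\begin{mytheorem}\label{upper}
Given additive utilities without ties between positive values, and any allocation $A$, we can compute in polynomial time a serial dictatorship with the following properties.
\begin{enumerate}
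\item[(a)] Agent $i$ has at most $|A_i|$ turns. If $A_i\neq\emptyset$, sincere picking gives her utility at least
\[
\frac{u_i(A_i)}{2+4\ln|A_i|}.
\]
\item[(b)] The sincere outcome is the only outcome with any one manipulator, the only pure Nash equilibrium outcome, and the only subgame perfect equilibrium outcome.
\end{enumerate}
The utility bounds and (b) still hold if we complete the policy by giving all further turns to the last agent.
\end{mytheorem}
\myproof
Agents with $u_i(A_i)=0$ get no turn. For any other agent $i$, let $w_1>\cdots>w_a$ be the positive utilities of the items in $A_i$. Put $\kappa(j)=\max\{1,\lfloor j/4\rfloor\}$. Let $j_i$ maximize $\kappa(j)w_j$, and call the maximum $U_i$. Then
\[
u_i(A_i)=\sum_{j=1}^a w_j\le U_i\sum_{j=1}^a\frac1{\kappa(j)}\le U_i\,(2+4\ln a).
\]
For the last step, the sum equals $a$ when $a\le3$, and is at most $3+4(1+\ln(a/4))$ when $a\ge4$.

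Give agent $i$ the quota $k_i=\kappa(j_i)$, and let her accept the items of utility at least $w_{j_i}$. Then $L_i$ contains $j_i\ge b_i$ items of $A_i$. Since the bundles are disjoint, $|L(S)|\ge b(S)$ for every $S$. We take the good order from Theorem~\ref{hall} and give each agent $k_i$ consecutive turns. Sincere picking gives her at least $k_iw_{j_i}=U_i$, which proves (a).

An agent cannot influence the set of items that remain when her turns begin, and she has no later turn. Sincere picking is therefore a dominant strategy, and in any of the three models each agent takes a most valuable set of $k_i$ remaining items. Suppose inductively that all earlier agents took their sincere bundles. The $k_i$ best remaining items of agent $i$ then have positive utility, so they form her unique most valuable set. This proves (b). Completing the policy only replaces the last agent's bundle by the set of all remaining items.
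\myqed

Applying the theorem to an optimal allocation shows that the egalitarian price is at most $2+4\ln m$ in every model. The same factor applies to utilitarian welfare and to Nash welfare (the geometric mean of the utilities). Finding an optimal target may of course be NP-hard, as it is for egalitarian welfare \cite{akwx}.

\section{One manipulator}

One might expect interleaved policies to do much better, at least when there is a single manipulator and the chair can predict her picks. We show that they need not.

\begin{mytheorem}\label{lower}
For every integer $T\ge2$ there is an instance with $O(T^9)$ items and a distinguished agent 0 with the following property. Under every policy, and for every best response of agent 0 to sincere picking by the others, the egalitarian welfare is at most $8/\ln T$ times the maximum.
\end{mytheorem}

The items will lie in many nearly identical {\em lanes}. Each lane has resident agents who consume it from the front. To do well without harming a resident, agent 0 must take both early and late items from many lanes. However, an early pick pushes the residents forward and so worsens her later picks in that lane. We choose her utilities so that she would rather move her early picks into other lanes.

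\subsection*{The instance}

Let $V=72T^3$ and $W=20VT$. We define integers $v(p)$ and $d(p)$ for $p\ge1$ by
\[
v(1)=V,\qquad v(p+1)=v(p)-d(p),\qquad
d(p)=\begin{cases}\lfloor 6V/v(p)\rfloor&\text{if }v(p)>V/T,\\ 6T&\text{otherwise.}\end{cases}
\]
The sequence $v$ is strictly decreasing, while $d$ is non-decreasing and goes from $6$ to $6T$. Moreover,
\begin{equation}\label{basic}
d(p)v(p)\le6V\qquad\text{and}\qquad d(p+1)\le d(p)+1.
\end{equation}
The first inequality is immediate, as is the second when $d(p)=6T$. When $d(p)<6T$, we have $v(p)>72T^2$ and $v(p+1)>36T^2$, so
\[
\frac{6V}{v(p+1)}-\frac{6V}{v(p)}=\frac{6V\,d(p)}{v(p)v(p+1)}<\frac{6V\cdot 6T}{72T^2\cdot36T^2}=1,
\]
and the second inequality follows.

Let $H\le V$ be the last position with $v(H)>0$, and write $v^+=\max\{v,0\}$. For $q=1,\ldots,T$, let $x_q$ be the first position with $d(x_q)=6q$. We call these positions {\em reserved}. Exactly $\lfloor d(p)/6\rfloor$ of the first $p$ positions are reserved. We have $v(x_1)=V$, and $v(x_q-1)>V/q$ for $q\ge2$. Hence $v(x_q)>V/q-6T>0$ for all $q$. Since $\sum_{q\le T}1/q\ge\ln T+1/T$, this gives
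\begin{equation}\label{opt}
\sum_{q=1}^Tv(x_q)\ge V\ln T.
\end{equation}

There are $W$ lanes. Each has one item at each of the positions $1,\ldots,H+WT+1$, so $m=O(T^9)$. The first $H$ items of a lane form its {\em head} and the other $WT+1$ form its {\em tail}.

Agent 0 has utility $v(p)+\ell/m^2$ for the item at position $p\le H$ of lane $\ell\in\{1,\ldots,W\}$, and utility zero for tail items. The terms $\ell/m^2$ only remove ties. Their sum over any bundle is less than 1.

For each lane and each of its unreserved positions $p$, there is one {\em resident} of that lane with {\em limit} $p$. She has utility $2^{p-x}WVT$ for the item at position $x\le p$ of her lane, and zero for all other items. She ranks her own lane first, in order of position, then the tails of the other lanes, and then their heads.

We can give each resident the item at her limit, and give agent 0 the reserved items. By (\ref{opt}), the maximum egalitarian welfare is thus at least $WV\ln T$.

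\subsection*{Best responses}

Fix a policy in which every resident has at least one turn. Residents may have several turns. The {\em offset} of a turn in lane $\ell$ is the number of earlier turns that belong to residents of $\ell$.

A {\em plan} assigns each turn of agent 0 to at most one lane. Suppose that the turns assigned to a lane have offsets $o_1\le\cdots\le o_r$ in that lane. We call $p_q=o_q+q$ the {\em nominal positions} and $\sum_qv^+(p_q)$ the {\em score} of the lane. Replacing one offset by a smaller one, and sorting again, cannot lower the score. The {\em value} of the plan is the utility of agent 0 for the head items at the nominal positions of all lanes. It is at least the total score, and exceeds it by less than 1.

Every play {\em induces} a plan, which assigns to each lane the turns at which agent 0 picks from its head.

\begin{mylemma}\label{plans}
\begin{enumerate}
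\item[(a)] Suppose each resident takes the first remaining item of her own head whenever there is one. Then, in any play, the $q$th best item that agent 0 obtains from a head has position at least the nominal position $p_q$ of the induced plan. In particular, her utility is at most the value of that plan.
\item[(b)] Against sincere residents, agent 0 can obtain at least the value of any plan.
\end{enumerate}
\end{mylemma}
\myproof
(a) Among her $q$ best items from this head, consider the one that she picks last. The turn at which she picks it has offset at least $o_q$. All earlier picks by residents of the lane were made while this item was available, so they lie before it in the lane. The positions up to her $q$th best item thus hold at least $o_q$ items of residents and $q$ of her own.

(b) We first show that, whatever agent 0 does, a lane that still has a head item also has a tail item. At any moment, call agent 0 and the residents of the empty lanes {\em outsiders}. The other agents have picked only from their own lanes, so all items of the empty lanes went to outsiders. Each lane has $T$ fewer residents than items, each resident has a turn, and there are at most $m$ turns. The number of turns of outsiders therefore exceeds the number of items in the empty lanes by at most $WT$. So outsiders have taken at most $WT$ items from non-empty lanes. If a lane still has a head item, its residents have not touched its tail, and one of its $WT+1$ tail items remains.

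Now let agent 0 play as follows. At a turn assigned to a lane whose head is not exhausted, she takes the first remaining item of that head. At any other turn she takes a tail item if there is one. By the previous paragraph and the residents' rankings, the head of a lane loses items only at turns of its residents and at turns assigned to it. It loses them in order of position. Agent 0 thus obtains the item at every nominal position $p_q\le H$.
\myqed

\noindent{\bf Proof of Theorem~\ref{lower}:\ \ }
Consider any policy and any best response of agent 0. We show that either some resident receives no item within her limit, or agent 0 has utility at most $8WV$. This implies the theorem.

Suppose then that every resident receives an item within her limit. In particular, every resident has a turn. By Lemma~\ref{plans}, the induced plan has maximum value and agent 0 obtains exactly this value. Since $v$ is strictly decreasing, her head items are exactly those at the nominal positions.

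Take a lane in which these positions are $p_1<\cdots<p_r$, with $r\ge1$. There are $p_r-\lfloor d(p_r)/6\rfloor$ residents with limit at most $p_r$, and each holds one of the first $p_r$ items. Hence
\begin{equation}\label{count}
6r\le d(p_r)\le 6T.
\end{equation}
No score therefore exceeds $TV$. Call a lane {\em rich} if its score exceeds $7V$. In a rich lane, $r\ge8$ and $(r-1)v(p_2)>6V$. By (\ref{basic}),
\begin{equation}\label{early}
d(p_1)\le d(p_2)<r-1.
\end{equation}

For a rich lane, we record how the score changes under four separate modifications of its list of offsets. Let $\alpha$ be the change when $o_r$ is deleted. Let $\beta$ be the change when $o_1$ and $o_2$ are deleted and $o_r$ is repeated. For $j=1,2$, let $\gamma_j$ be the change when $o_j$ is repeated. Then
\begin{align*}
\alpha&=-v(p_r),\\
\beta&=v(p_r-1)-v(p_1)-v(p_2)+\sum_{q\ge3}\bigl(d(p_q-2)+d(p_q-1)\bigr),\\
\gamma_j&=v^+(p_j+1)-\sum_{q>j}\bigl(v^+(p_q)-v^+(p_q+1)\bigr)\ \ge\ v(p_j)-\sum_{q\ge j}d(p_q).
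\end{align*}
Adding these, and using (\ref{basic}), (\ref{count}) and (\ref{early}), we get
\begin{align}
\alpha+\beta+\gamma_1+\gamma_2
&\ge d(p_r-1)-d(p_1)-2d(p_2)-\sum_{q\ge3}\bigl(2d(p_q)-d(p_q-1)-d(p_q-2)\bigr)\notag\\
&>(6r-1)-3(r-1)-3(r-2)=8.\label{gain}
\end{align}
Note also that $\alpha$, $\gamma_1$ and $\gamma_2$ are integers in $[-V,V]$, because the $p_q$ are distinct and $v^+$ decreases by $V$ in total.

We claim that at most $19V$ lanes are rich. Group the rich lanes by their value of $\alpha$, and in each group mark the three whose last assigned turns come earliest. For $j=1,2$, group the rich lanes by $\gamma_j$, and in each group mark the three whose $j$th assigned turns come latest. In a group with fewer than three lanes, mark them all. This marks at most $9(2V+1)\le19V$ lanes.

Suppose a rich lane $\ell$ is unmarked. In each of its three groups there are then three marked candidates, so we can choose distinct rich lanes $\ell_0,\ell_1,\ell_2$, all different from $\ell$, such that
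\begin{itemize}
\item $\ell_0$ has the same $\alpha$ as $\ell$, and its last assigned turn comes before that of $\ell$;
\item for $j=1,2$, lane $\ell_j$ has the same $\gamma_j$ as $\ell$, and its $j$th assigned turn comes after that of $\ell$.
\end{itemize}
We change the plan by moving the last turn of $\ell_0$ to $\ell$, and the original first and second turns of $\ell$ to $\ell_1$ and $\ell_2$ respectively. The score of $\ell_0$ changes by $\alpha$. Each of the other three lanes receives a turn that is earlier than the one whose offset was repeated in the definition of $\beta$ or $\gamma_j$. Their scores therefore change by at least $\beta$, $\gamma_1$ and $\gamma_2$. By (\ref{gain}), the total score rises by more than 8, and so the value of the plan rises. This contradicts its maximality and proves the claim.

The utility of agent 0 is thus less than $7V\cdot W+19V\cdot TV+1\le8WV$.
\myqed

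Under a non-manipulable policy, sincere picking is a best response for agent 0. Theorem~\ref{lower} therefore also shows that restricting the chair to such policies has a logarithmic price.

Utilitarian welfare behaves differently.

\begin{remark}
With one known manipulator, the chair can guarantee half of the maximum utilitarian welfare.
\end{remark}
To see this, compare two policies. The first gives the manipulator every turn. The second gives her none and maximizes the utilitarian welfare of the sincere agents, as in Theorem~1 of \cite{akwx}. Their welfares add up to at least the maximum.

\section{Equilibria}

Finally, we let all agents be strategic. Aziz, Goldberg and Walsh \cite[Theorem~2]{agw} showed that the {\em bluff profile}, in which everyone submits the order in which the items are picked under sincere play, is a pure Nash equilibrium for all utilities consistent with the rankings. (They consider strict positive utilities. Our case follows by continuity, after giving any missing turns to a dummy agent at the end.) The sincere welfare is thus always {\em possible} in equilibrium. We adapt their profile to show that much less can be made {\em necessary}.

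\begin{mytheorem}\label{nash}
In the instance of Theorem~\ref{lower}, every policy has a pure Nash equilibrium whose egalitarian welfare is at most $8/\ln T$ times the maximum.
\end{mytheorem}
\myproof
If some resident has no turn, the bluff profile has egalitarian welfare zero. Otherwise take a play in which agent 0 best responds to sincere residents. Let $g_1,\ldots,g_m$ list the items in the order in which they are picked, with unpicked items last. Agent 0 submits this list. Each resident submits her own head in order of position, followed by all other items in the order of the list. This profile reproduces the play. By Theorem~\ref{lower}, it remains to show that it is an equilibrium.

By Lemma~\ref{plans}(b), agent 0 obtains at least the maximum value of a plan. By Lemma~\ref{plans}(a), no deviation gives her more.

Suppose that a resident $i$ gains by deviating. Each item that she values is worth more than all later items together. Her new bundle therefore contains a new item $y$ of her own lane, as well as every item of her old bundle that she ranks above $y$. If $y$ was unpicked in the original play, then all her old items rank above $y$, and her new bundle has more items than she has turns. So $y=g_t$ for a turn $t$ of another agent $j$. Let $G$ be the set of items that $i$ originally picked before $t$. Those picks were sincere, so the items of $G$ lie before $y$ in her lane, and her new bundle contains $G$.

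We claim that in the new play, at each turn $\tau\le t$ of an agent other than $i$, no item that the mover lists before $g_\tau$ remains. It follows that $g_\tau$ is gone after this turn. We use induction on $\tau$. Any item that the mover lists before $g_\tau$ was originally picked before $\tau$. If it was picked by an agent other than $i$, it is gone by induction. Otherwise it is in $G$. So if any such item remained, the mover would take an item of $G$, which is impossible. This proves the claim.

Agent $j$ lists every item of $G$ before $y$, since these items precede $y$ both in their lane and in $g_1,\ldots,g_m$. By the claim, all of $G$ is gone before turn $t$. So is $y$, as otherwise $j$ would take it. Hence $i$ picks $|G|+1$ items before $t$, although she has only $|G|$ turns before $t$. This is a contradiction.
\myqed

In applications such as course or house allocation, agents have {\em capacities}. An allocation may then give an agent no more items than her capacity, and a policy may give her no more turns. The policy in Theorem~\ref{upper}(a) respects any capacities that the target respects, so the upper bound is unchanged. In this setting, even the choice of a subgame perfect equilibrium does not help the chair.

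\begin{mytheorem}\label{spe}
For every integer $T\ge2$ there is an instance with $O(T^9)$ items, in which all agents but one have capacity 1, such that every subgame perfect equilibrium of every policy respecting the capacities has egalitarian welfare at most $8/\ln T$ times the maximum.
\end{mytheorem}
\myproof
Take the instance of Theorem~\ref{lower} and give the residents capacity 1. Replace their zero utilities by distinct numbers in $(0,1)$ that agree with their rankings. The allocation of welfare at least $WV\ln T$ respects the capacities. A resident has at most one turn and no ties, so she picks sincerely after every history. Agent 0 therefore plays a best response to sincere residents. By the proof of Theorem~\ref{lower}, either some resident has utility less than 1, or agent 0 has utility at most $8WV$.
\myqed

\begin{table}[htb]
\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & upper bound & lower bound\\ \hline
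one known manipulator & $2+4\ln m$ & $\Omega(\log m)$\\ \hline
non-manipulable policies & $2+4\ln m$ & $\Omega(\log m)$\\ \hline
worst pure Nash equilibrium & $2+4\ln m$ & $\Omega(\log m)$\\ \hline
subgame perfect equilibrium, with capacities & $2+4\ln m$ & $\Omega(\log m)$\\ \hline
subgame perfect equilibrium, without capacities & $2+4\ln m$ & ?\\ \hline
\end{tabular}
\end{center}
\caption{The egalitarian price, for known additive utilities without ties between positive values.}
\label{summary}
\end{table}

\section{Other related work}

Strategic picking has mostly been studied for a fixed policy. Kohler and Chandrasekaran \cite{kc} solved the alternating game for two agents. Brams and Straffin \cite{bs} showed that equilibrium play can be Pareto inefficient with more agents. Kalinowski, Narodytska, Walsh and Xia \cite{knwx} proved that computing a subgame perfect equilibrium is PSPACE-hard when the number of agents is unbounded. More recently, Amanatidis et al.\ \cite{aabflr} showed that every pure Nash equilibrium of a recursively balanced policy is $1/2$-envy-free up to one item. Their guarantee compares the agents' bundles with each other, whereas ours compares them with an arbitrary target. Celine, Suksompong and Yuen \cite{csy} study the egalitarian loss from fixing a recursively balanced policy in advance when agents are sincere.

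Serial dictatorships with quotas go back to P\'apai \cite{papai}. Babaioff and Manaker Morag \cite{bm} proved that, for strict additive utilities, they are the only strategyproof, non-bossy and neutral mechanisms. They deduce that such mechanisms guarantee only a $1/\lfloor(m-n+2)/2\rfloor$ fraction of the maximin share. In their setting the order and the quotas are independent of the utilities. Theorem~\ref{upper} shows how much more the same mechanisms can do when an informed chair sets these parameters.

Hall-type conditions with slack are a familiar tool in egalitarian allocation, for example in the work of Asadpour, Feige and Saberi \cite{afs}. Layers whose sizes change geometrically appear in the local search algorithm of Annamalai, Kalaitzis and Svensson \cite{aks}. In those papers the algorithm assigns the items. In Theorems~\ref{four} and~\ref{hall}, it controls only the order in which the agents choose.

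\section{Conclusions}

We have studied how much welfare an informed chair can secure through the choice of policy when agents pick strategically. For additive utilities without ties between positive values, a serial dictatorship approximates any allocation, for all agents at once, within a logarithmic factor. One manipulator is enough to make a logarithmic loss of egalitarian welfare unavoidable. Table~\ref{summary} collects the bounds.

Several questions remain. Does the lower bound hold for subgame perfect equilibria without capacities? Our argument does not settle this, because a resident with several turns might use them to influence agent 0. Can a constant fraction of the utilitarian welfare be guaranteed when all agents are strategic? And what is the best constant in Theorem~\ref{four}, which lies between 2 and 4?

\end{document}
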